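# Exact Worst-Case Length of Normal Proofs in Answer Set Prolog

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how long normal proofs must be in finite ground head-cycle-free A-Prolog (Answer Set Prolog) programs. The rank of a literal in an answer set is the length of its shortest proof. A proof is normal if each of its rules derives a literal from positive premises of lower rank. For a literal of rank $k$, the worst-case length of a shortest normal proof is exactly the $k$th term of an explicit sequence $1, 2, 3, 5, 7, 11, 16, 23, 34, \ldots$ of order $3^{k/3}$. When cyclic programs are allowed, no other way of assigning levels to literals has a smaller worst case, for any $k$. For each fixed $\delta>0$, levels that meet this bound up to a factor $(1+\delta)^k$ can be computed in polynomial time from the program and the answer set.

*Keywords:* logic programming, answer set, proof of literal, level mapping

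## 1 Introduction

A-Prolog (Answer Set Prolog) describes the beliefs of an agent by rules under the answer set semantics (Gelfond and Lifschitz 1991). In a head-cycle-free program, each belief has a proof, which is a sequence of rules deriving it step by step (Ben-Eliyahu and Dechter 1994). Such derivations underlie many methods for explaining answer sets (Fandinno and Schulz 2019).

Circular reasoning is commonly excluded by a level mapping: literals are numbered, and each must be derived from literals with smaller numbers (Fages 1994; Ben-Eliyahu and Dechter 1994). For instance, levels are used to translate programs into difference logic (Niemelä 2008). They are also used to reconstruct proofs in Datalog debugging (Zhao et al. 2020).

While studying the antichain property of CR-Prolog, Phan (2018) introduced a level mapping based on proof length. The rank of a literal is the length of its shortest proof, and the proofs that respect ranks are called normal. That paper states that every minimal proof is normal. The statement is false, although its use there is easily repaired (Subsection 3.1).

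Short proofs have been studied mainly as an optimization problem. Minimizing the number of steps is NP-hard, whereas depth and tree size can be minimized in polynomial time (Knuth 1977; Ausiello et al. 1998; Alrabbaa et al. 2020, 2021).

In this paper, we ask a question that we have not found in this literature: how much longer do proofs become when they must be normal, and could other levels do better than ranks? For a literal of rank $k$, a direct induction gives a normal proof with at most $2^{k-1}$ rules. For head-cycle-free programs, we find the exact worst case under every bound on the number of positive premises (Theorem 3.2.6):

| Positive premises per rule | Worst case for $k = 1, 2, 3, \ldots$ | Growth |
|---|---|---|
| at most 1 | 1, 2, 3, 4, 5, 6, 7, 8, 9, … | $k$ |
| at most 2 | 1, 2, 3, 5, 7, 11, 15, 23, 31, … | $\Theta(2^{k/2})$ |
| any larger bound, or none | 1, 2, 3, 5, 7, 11, 16, 23, 34, … | $\Theta(3^{k/3})$ |

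Our main result is that, with cyclic programs allowed, every entry of this table stays the same when ranks are replaced by the best level mapping for each program and answer set (Theorem 3.4.3). So Phan's ranking function is exactly optimal in the worst case. Ranks are hard to compute, but the base $3^{1/3}$ can be approached arbitrarily closely in polynomial time (Theorem 3.3.3). Section 2 collects the definitions, and Section 3 contains the proofs.

## 2 Preliminaries

Our terminology follows Ben-Eliyahu and Dechter (1994) and Phan (2018). All programs are finite and ground.

### 2.1 Syntax

A **literal** is an atom or a classically negated atom. A **program** is a set of **rules**
$$l_1 \text{ or } \ldots \text{ or } l_j \leftarrow l_{j+1}, \ldots, l_m, \text{not } l_{m+1}, \ldots, \text{not } l_n.$$
Here the $l_i$ are literals and $j\ge1$. For such a rule $r$, let $\mathrm{head}(r)=\{l_1,\ldots,l_j\}$ and $\mathrm{body}_+(r)=\{l_{j+1},\ldots,l_m\}$. By a **premise** of $r$ we always mean a member of $\mathrm{body}_+(r)$.

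The **width** of a program is the largest number of premises in one of its rules. A program is **definite** if it uses no disjunction and neither kind of negation.

The **dependency graph** has an edge from each premise of a rule to each head literal of that rule. A program is **acyclic** if this graph has no directed cycle. It is **head-cycle-free** if no directed cycle passes through two different head literals of one rule.

### 2.2 Semantics

Let $S$ be a set of literals containing no atom together with its classical negation. The rule above **fires** wrt (with respect to) $S$ if $S$ contains all its premises and none of $l_{m+1},\ldots,l_n$. The set $S$ **satisfies** a program if it meets the head of every rule that fires.

The **reduct** $\Pi^S$ of a program $\Pi$ is formed by discarding the rules that contain "not $l$" for some $l\in S$, then erasing all remaining expressions "not $l$". We call $S$ an **answer set** of $\Pi$ if it is an inclusion-minimal set satisfying $\Pi^S$. A definite program has one answer set, which consists of its derivable atoms.

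A rule $r$ **supports** a literal $l$ wrt $S$ if $r$ fires and $\mathrm{head}(r)\cap S=\{l\}$. We then call $r$ a **supporting rule** and write $h(r)=l$.

**Convention 2.2.1 (Program & Answer Set).** From now on, $\Pi$ is a head-cycle-free program and $S$ is one of its answer sets. All notions below are relative to this pair.

### 2.3 Proofs of Literals

**Definition 2.3.1 (Derivation & Proof).** A **derivation** is a possibly empty sequence $\langle r_1,\ldots,r_n\rangle$ of supporting rules in which each premise of each $r_i$ equals $h(r_j)$ for some $j<i$. It **derives** the literals $h(r_i)$ and every set of these literals. A **proof** of $l$ is a derivation whose last rule supports $l$.

Every literal in $S$ has a proof (Ben-Eliyahu and Dechter 1994, Theorem 2.3, in the form of Phan 2018, Lemma 3.3.4). A shortest proof of $l$ is called **minimal**. Its length is the **rank** $\rho(l)$, and $\rho$ is the **ranking function**.

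**Definition 2.3.2 (Level Mapping & Normality).** A **level mapping** is any function $\lambda:S\to\mathbb Z^+$. A supporting rule $r$ is **$\lambda$-normal** if $\lambda(h(r))>\lambda(l')$ for every premise $l'$ of $r$. A derivation is $\lambda$-normal if all its rules are. For $T\subseteq S$, let $\nu_\lambda(T)$ be the least length of a $\lambda$-normal derivation of $T$, or $\infty$ if there is none. We abbreviate $\nu_\lambda(\{l\})$ to $\nu_\lambda(l)$.

When $\lambda=\rho$, we say **normal** and write $\nu$. This is the notion of Phan (2018, Definition 3.3.5).

**Remark 2.3.3 (Trimming & Concatenation).** A derivation remains a derivation if we delete each rule whose literal was already derived. If it derives $l$, we can then cut it after the rule for $l$. We call this **trimming**. So a finite $\nu_\lambda(l)$ is the length of a shortest $\lambda$-normal proof of $l$, and it is at most $|S|$. Likewise, $\rho(l)\le|S|$.

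Derivations can also be concatenated, so $\nu_\lambda(T\cup T')\le\nu_\lambda(T)+\nu_\lambda(T')$.

## 3 Results

We first separate minimal proofs from normal proofs and measure the gap exactly. Then we turn to other level mappings.

### 3.1 Minimal Proofs & Normal Proofs

**Example 3.1.1 (A Literal with No Normal Minimal Proof).** Consider this acyclic program:
$$x\leftarrow.\qquad u\leftarrow x.\qquad y\leftarrow.\qquad v\leftarrow y.\qquad v\leftarrow u.\qquad g\leftarrow u,v.$$
The only minimal proof of $g$ derives $x,u,v,g$ in this order, using the rule $v\leftarrow u$. This rule is not normal, because $\rho(u)=\rho(v)=2$. Hence $\rho(g)=4$ and $\nu(g)=5$.

Still, rules that are not normal cannot raise the highest level reached so far. This observation drives our upper bounds.

**Lemma 3.1.2 (Levels along a Derivation).** Let $\langle r_1,\ldots,r_n\rangle$ be a nonempty derivation. Let $\lambda$ be defined on its literals, with $\lambda(h(r_i))\le i$ for all $i$. Let $a(i)$ be the greatest index $a\le i$ such that $r_a$ is $\lambda$-normal. Then $\lambda(h(r_i))\le a(i)$ for all $i$.

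*Proof.* The rule $r_1$ has no premise, so it is $\lambda$-normal and $a(i)$ exists. We use induction on $i$.

1. Case 1 of 2: $r_i$ is $\lambda$-normal. Then $a(i)=i$, and the hypothesis gives the claim.
2. Case 2 of 2: $r_i$ is not $\lambda$-normal. Then some premise $h(r_j)$ with $j<i$ satisfies $\lambda(h(r_i))\le\lambda(h(r_j))\le a(j)\le a(i)$. ∎

**Remark 3.1.3 (Last Rule of a Minimal Proof).** The first $i$ rules of a derivation prove $h(r_i)$, so $\rho(h(r_i))\le i$. Thus Lemma 3.1.2 always applies to $\rho$. Also, the last rule of a minimal proof of length $k$ is normal, since its premises have rank less than $k$.

**Note 3.1.4 (Repair of the Antichain Argument).** Step 7.1 in the proof of Phan (2018, Lemma 3.3.10) chooses a minimal proof and uses two properties of it. It must be normal, and the proven literal must depend on the literals derived before it. A shortest *normal* proof has both properties. One exists by Remark 3.1.3 and induction on rank. Each of its rules except the last supplies a premise to a later rule, since it could otherwise be deleted. So the step goes through with this choice.

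### 3.2 Exact Length under the Ranking Function

**Definition 3.2.1 (Growth Function).** For $b\in\{1,2,\ldots\}\cup\{\infty\}$, let $F_b(1)=1$, and for $k\ge2$ let
$$F_b(k)=1+\max\{\,t\,F_b(k-t) : 1\le t\le\min(b,k-1)\,\}.$$

Taking $t=1$ shows that $F_b$ is strictly increasing, so $F_b(k)\ge k$. The next lemma rests on the classical fact that a product of integers with a fixed sum is maximized by parts of size about 3. The same fact bounds the expansion of a straight-line grammar (Charikar et al. 2005).

**Lemma 3.2.2 (Values of the Growth Function).** The maximum above is attained only at $t\le3$. Hence $F_b=F_3$ for all $b\ge3$. Moreover, $F_1(k)=k$, and for $j\ge0$:
$$F_2(2j+1)=2^{j+1}-1,\qquad F_2(2j+2)=3\cdot2^j-1,$$
$$F_3(3j+6)=\frac{23\cdot3^j-1}{2},\qquad F_3(3j+7)=\frac{33\cdot3^j-1}{2},\qquad F_3(3j+8)=\frac{47\cdot3^j-1}{2}.$$

*Proof.*

1. For an admissible $t\ge4$, we have $tF_b(k-t)\le2(t-2)F_b(k-t)<2F_b(k-2)$. So $t$ is not a maximizer.
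2. The formula for $F_1$ is immediate. The stated values of $F_2$ are right for $k\le2$. For $k\ge3$, they satisfy $F_2(k-1)\le2F_2(k-2)=F_2(k)-1$, so they obey the recurrence.
3. The first eleven values of $F_3$ are $1,2,3,5,7,11,16,23,34,49,70$. Thus $F_3(k)=3F_3(k-3)+1$ for $k=9,10,11$. For $k\ge12$ and $t\in\{1,2\}$, induction gives
$$tF_3(k-t)=3tF_3(k-3-t)+t\le3\,(F_3(k-3)-1)+t<3F_3(k-3).$$
So $F_3(k)=3F_3(k-3)+1$ for all $k\ge9$, and the formulas follow. ∎

For the upper bounds, we bound the cost of deriving several literals together.

**Lemma 3.2.3 (Upper Bound for Arbitrary Width).** Every $l\in S$ satisfies $\nu(l)\le F_3(\rho(l))$.

*Proof.* Write $F=F_3=F_\infty$. We prove two claims together by strong induction on $k$.

- (A) If $T$ is derived by a derivation of length $k-1$, then $\nu(T)\le F(k)-1$.
- (B) If $\rho(l)=k$, then $\nu(l)\le F(k)$.

For each $k$, claim (A) implies claim (B). Indeed, apply (A) to the first $k-1$ rules of a minimal proof of $l$, then append the last rule, which is normal by Remark 3.1.3.

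Claim (A) is trivial for $k=1$. Let $k\ge2$, and consider a derivation $\langle r_1,\ldots,r_{k-1}\rangle$ of $T$.

1. Let $r_a$ be its last normal rule, and put $t=k-a$. Then $1\le t\le k-1$.
2. By (A) for $a$, the literals $h(r_1),\ldots,h(r_{a-1})$ have a normal derivation of length at most $F(a)-1$. Appending $r_a$ gives a normal derivation of $h(r_1),\ldots,h(r_a)$ of length at most $F(a)$.
3. Each of the $t-1$ later rules supports a literal of rank at most $a$, by Lemma 3.1.2. By (B), each such literal has a normal proof of length at most $F(a)$.
4. Concatenation gives $\nu(T)\le tF(a)=tF(k-t)\le F(k)-1$. ∎

**Lemma 3.2.4 (Upper Bound for Small Width).** If $\Pi$ has width at most $b\in\{1,2\}$, then every $l\in S$ satisfies $\nu(l)\le F_b(\rho(l))$.

*Proof.* Let $b=1$. The last rule of a minimal proof is normal and has at most one premise. So $\nu(l)\le\rho(l)$ follows by induction on rank.

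Now let $b=2$, and write $F=F_2$. For $n,j\ge1$, put
$$G(n,j)=F(n+j-1)-(j-1).$$
This function is positive and nondecreasing in both arguments. We claim that $\nu(T)\le G(n,j)$ whenever a derivation $\langle r_1,\ldots,r_n\rangle$ derives a set $T$ of $j\ge1$ literals. The lemma is the case $j=1$.

We use strong induction on $n$. If $n=1$, then $j=1$ and $\nu(T)=1$. Let $n\ge2$ and $l=h(r_n)$.

1. Case 1 of 3: $l\notin T$. The first $n-1$ rules derive $T$, so $\nu(T)\le G(n-1,j)\le G(n,j)$.
2. Case 2 of 3: $l\in T$, and $r_n$ is normal. The first $n-1$ rules derive $T'=(T\setminus\{l\})\cup\mathrm{body}_+(r_n)$, which has at most $j+1$ members. So $\nu(T')\le G(n-1,j+1)=G(n,j)-1$, which also holds if $T'$ is empty. Appending $r_n$ gives the claim.
3. Case 3 of 3: $l\in T$, and $r_n$ is not normal. Then $\rho(l)\le n-1$ by Lemma 3.1.2. The induction hypothesis, applied to a minimal proof of $l$, gives $\nu(l)\le F(n-1)$. This settles $j=1$. For $j\ge2$,
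$$\nu(T)\le F(n-1)+G(n-1,j-1)\le2F(n+j-3)-(j-2)\le G(n,j).$$
The last inequality uses $F(n+j-1)\ge1+2F(n+j-3)$. ∎

Iterating Example 3.1.1 attains these bounds.

**Lemma 3.2.5 (Programs with Long Normal Proofs).** Let $k\le n\le F_b(k)$. There is an acyclic definite program $\Pi(k,n)$ of width at most $\min(b,3)$ such that:

- it has $n$ atoms, all derivable and of rank at most $k$;
- one atom $g$, its goal, satisfies $\rho(g)=k$ and $\nu(g)=n$.

*Proof.* We use induction on $k$. For $k=1$, take a single fact. For $k\ge2$, let $t$ be a maximizer in Definition 3.2.1, and put $m=k-t$.

1. Write $n-1=n_1+\cdots+n_t$, where $m\le n_1\le F_b(m)$ and $1\le n_i\le F_b(m)$ for $i\ge2$. This is possible because such sums take every integer value from $m+t-1=k-1$ to $tF_b(m)=F_b(k)-1$.
2. Put $k_i=\min(m,n_i)$. Then $k_1=m$ and $k_i\le n_i\le F_b(k_i)$. Take programs $\Pi_i=\Pi(k_i,n_i)$ on disjoint sets of atoms, with goals $g_i$. Add a new atom $g$ and the rules
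$$g_i\leftarrow g_1.\quad(2\le i\le t)\qquad\qquad g\leftarrow g_1,\ldots,g_t.$$
The result is acyclic, has the required width, and has $n$ atoms, all derivable.
3. Every new rule has the premise $g_1$. So a proof containing a new rule derives $g_1$ by old rules first, and has length greater than $m$. All old atoms had rank at most $m$, so their ranks are unchanged.
4. A proof of $g$ needs at least $m$ rules of $\Pi_1$, and one rule for each of $g_2,\ldots,g_t,g$. The new rules attain this count. Hence $\rho(g)=m+t=k$.
5. No rule $g_i\leftarrow g_1$ is normal, as $\rho(g_i)\le m=\rho(g_1)$. So a shortest normal proof of $g$ consists of its last rule and a shortest normal proof of each $g_i$ inside $\Pi_i$. Hence $\nu(g)=1+n_1+\cdots+n_t=n$. ∎

**Theorem 3.2.6 (Exact Worst-Case Length of Normal Proofs).** Let $1\le k\le n$ and $1\le b\le\infty$. Consider all head-cycle-free programs of width at most $b$, their answer sets with at most $n$ literals, and the literals $l$ of rank $k$ in those answer sets. The largest value of $\nu(l)$ is
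$$\min(n,\,F_b(k)).$$
It is attained by an acyclic definite program.

*Proof.* The upper bound combines Remark 2.3.3 with Lemmas 3.2.2, 3.2.3 and 3.2.4. The program $\Pi(k,\min(n,F_b(k)))$ of Lemma 3.2.5 attains it. ∎

In particular, an answer set of $n$ atoms can contain an atom of rank $3\log_3n+O(1)$ whose every normal proof derives the whole answer set.

### 3.3 Level Mappings in Polynomial Time

Normal proofs are also hard to recognize. Recall that $\Theta_2^p$ is the class of problems decidable in polynomial time with nonadaptive queries to an NP oracle. Let $\mathrm{vc}(H)$ be the least size of a vertex cover of a graph $H$. Deciding whether $\mathrm{vc}(H_1)\le\mathrm{vc}(H_2)$ is $\Theta_2^p$-complete (Hemaspaandra et al. 2005).

**Proposition 3.3.1 (Complexity of Normality).** Given $\Pi$, $S$ and a proof, deciding whether the proof is normal is $\Theta_2^p$-complete. Hardness holds for acyclic definite programs.

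*Proof.* The NP queries "is $\rho(l)\le k$?", for $l\in S$ and $k\le|S|$, determine $\rho$. This gives membership. For hardness, let $H_1$ and $H_2$ be disjoint graphs.

1. Make each vertex a fact. For each edge $e=\{u,v\}$, add the rules $e\leftarrow u$ and $e\leftarrow v$.
2. For $i=1,2$, add one rule with head $g_i$. Its premises are the edges of $H_i$ and $p_i$ fresh atoms, which are made facts. Then $\rho(g_i)=1+|E(H_i)|+p_i+\mathrm{vc}(H_i)$. Choose $p_1,p_2$ so that $\rho(g_1)=C+\mathrm{vc}(H_1)$ and $\rho(g_2)=C+1+\mathrm{vc}(H_2)$ for some $C$.
3. Add the rule $g_2\leftarrow g_1$. Now $\rho(g_2)=C+1+\min(\mathrm{vc}(H_1),\mathrm{vc}(H_2))$. So this rule is normal iff $\mathrm{vc}(H_1)\le\mathrm{vc}(H_2)$.
4. List all facts, one rule for each edge of $H_1$, the rule for $g_1$, and $g_2\leftarrow g_1$. This is a proof. Facts and edge rules are normal, and so is the only rule for $g_1$, by Remark 3.1.3. Hence the proof is normal iff $\mathrm{vc}(H_1)\le\mathrm{vc}(H_2)$. ∎

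The two usual tractable measures are worse than ranks in the worst case.

**Example 3.3.2 (Depth & Tree Size as Levels).** Let $\lambda(l)$ be the least depth of a proof tree for $l$. Take facts $y,x_1,\ldots,x_n$ with $n\ge2$, and the rules $z\leftarrow y$, $\;g\leftarrow z$ and $g\leftarrow x_1,\ldots,x_n$. Then $\lambda(g)=\lambda(z)$. So $\rho(g)=3$, while $\nu_\lambda(g)=n+1$ is unbounded.

Now let $\lambda(l)$ be the least size of a proof tree for $l$, and let $k\ge4$. Take the rules $v_i\leftarrow v_1,\ldots,v_{i-1}$ for $1\le i<k$, and $g\leftarrow v_{k-1}$. Add a separate chain of $2^{k-2}$ rules that starts with a fact and ends in $g$. Then $\lambda(g)=\lambda(v_{k-1})=2^{k-2}$. So $\rho(g)=k$, while $\nu_\lambda(g)=2^{k-2}$.

The following algorithm assigns levels in increasing order, like that of Knuth (1977). It inspects a bounded number of rules at once.

**Theorem 3.3.3 (Nearly Optimal Levels in Polynomial Time).** Fix a rational $\delta>0$. Given a head-cycle-free program $\Pi$ and an answer set $S$, one can compute in polynomial time a level mapping $\lambda$ and, for each $l\in S$, a $\lambda$-normal proof of $l$ of length at most
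$$(1+\delta)^{\rho(l)-1}F_3(\rho(l)).$$

*Proof.* Put $q=\lceil3/\delta\rceil$ and $E(k)=(1+\delta)^{k-1}F_3(k)$. Since $F_3=F_\infty$, all $m,t\ge1$ satisfy
$$E(m+t)\ge(1+\delta)^m\,(1+tF_3(m))\ge1+(t+\delta)E(m).\tag{1}$$
In particular, $E$ is increasing and $E(m+2)\ge2E(m)$. Summing two geometric series gives $\sum_{i\le a}E(i)\le4E(a)$, so
$$\sum_{i<a}E(i)\le3E(a).\tag{2}$$

*The algorithm.* For a set $R$ of supporting rules, call a premise of a rule in $R$ **open** if no rule in $R$ supports it. We run rounds $k=1,\ldots,|S|$. In round $k$, a literal $l$ without a level receives level $k$ if some set $R$ of at most $q$ supporting rules meets these conditions:

- (a) Some rule in $R$ supports $l$. Every other literal that is supported by a rule in $R$, or is a premise of one, received its level in an earlier round.
- (b) All rules in $R$ are $\lambda$-normal once we set $\lambda(l)=k$.
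- (c) $|R|+\sum_{l'\text{ open}}E(\lambda(l'))\le E(k)$.

We then store a proof of $l$. To build it, concatenate the stored proofs of the open premises, append the rules of $R$ sorted by the levels of their supported literals, and trim. By induction, this proof is $\lambda$-normal and has length at most $E(k)$.

Stored proofs have at most $|S|$ rules. Each round inspects $O(|\Pi|^q)$ sets of rules, and the numbers $E(k)$ have $O(|S|)$ bits. So the running time is polynomial.

*The guarantee.* It remains to show that every $l\in S$ receives a level by round $k=\rho(l)$. We use induction on $k$. For $k=1$, the one rule of a minimal proof serves as $R$. Let $k\ge2$, and assume that $l$ has no level before round $k$.

1. Take a minimal proof $\langle r_1,\ldots,r_k\rangle$ of $l$. By induction, $\lambda(h(r_i))\le\rho(h(r_i))\le i$ for $i<k$. Tentatively set $\lambda(l)=k$, so that Lemma 3.1.2 applies.
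2. List the indices of the $\lambda$-normal rules as $k=a_0>a_1>\cdots>a_s=1$. Put $u=\min(q,s)$ and $a=a_u$. The set $R=\{r_{a_0},\ldots,r_{a_{u-1}}\}$ meets (a) and (b).
3. Each open premise is some $h(r_i)$, where either $i\le a$, or $a_j<i<a_{j-1}$ with $1\le j\le u$. Its level is at most $i$ in the first case, and at most $a_j$ in the second. So the left side of (c) is at most
$$\sum_{j=1}^{u}\Big[1+(a_{j-1}-a_j-1)E(a_j)\Big]+E(a)+\sum_{i<a}E(i).$$
4. By (1), the $j$th bracket is at most $E(a_{j-1})-E(a_j)-\delta E(a)$. The sum telescopes, and the whole expression is at most
$$E(k)-\delta uE(a)+\sum_{i<a}E(i).$$
5. If $u=s$, then $a=1$ and the last sum is empty. If $u=q$, then $\delta u\ge3$ and (2) applies. In both cases (c) holds, so $l$ receives level $k$. ∎

### 3.4 Optimality of the Ranking Function

In an acyclic program, a topological numbering $\lambda$ makes every proof $\lambda$-normal. So the programs of Lemma 3.2.5 do not defeat every level mapping, and we need cycles. We use long ones, so that deriving all atoms around a cycle is itself expensive.

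**Lemma 3.4.1 (Oriented Graphs without Short Cycles).** Let $t\in\{1,2,3\}$ and $M\ge1$. Some finite nonempty simple graph with no cycle on fewer than $M$ vertices has an orientation in which every vertex has exactly $t-1$ out-neighbors.

*Proof.* For $t=1$, take one vertex. For $t=2$, take a directed cycle of length $\max(M,3)$. For $t=3$, recall that finite 4-regular graphs of arbitrarily large girth exist (Erdős and Sachs 1963). Orient each component of such a graph along an Euler tour. ∎

Which atoms are expensive depends on the level mapping, and the program must be fixed first. We therefore build one gadget for every possible choice, as in the construction of triangle-free graphs with large chromatic number by Zykov (1949).

**Lemma 3.4.2 (A Hard Set for Every Level Mapping).** Let $k\ge1$ and $1\le b\le\infty$. There are a definite program $\Gamma_k$ of width at most $\min(b,3)$, all of whose atoms are derivable, and a nonempty family $\mathcal B_k$ of sets of at most $\min(b,3)$ atoms, such that:

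- (i) for every $B\in\mathcal B_k$, a shortest derivation of $B$ has length $k-1$;
- (ii) for every level mapping $\lambda$, some $B\in\mathcal B_k$ has $\nu_\lambda(B)\ge F_b(k)-1$.

*Proof.* We use induction on $k$, starting with $\Gamma_1=\emptyset$ and $\mathcal B_1=\{\emptyset\}$. For $k\ge2$, let $t$ be a maximizer in Definition 3.2.1. Put $m=k-t$ and $M=tF_b(m)=F_b(k)-1$.

*The construction.*

1. Let $D$ be the oriented graph given by Lemma 3.4.1 for $t$ and $M$.
2. For each vertex $x$ of $D$, take a copy $(\Gamma^x,\mathcal B^x)$ of $(\Gamma_m,\mathcal B_m)$. The copies use disjoint sets of atoms.
3. A **choice** $c$ assigns a set $c(x)\in\mathcal B^x$ to every vertex $x$. For each choice $c$ and vertex $x$, introduce a new atom $a_{c,x}$.
4. The program $\Gamma_k$ consists of all the copies and, for each choice $c$, these new rules:
   - an **entry rule** $a_{c,x}\leftarrow c(x)$ for each vertex $x$, whose premises are the atoms in $c(x)$;
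   - an **arc rule** $a_{c,y}\leftarrow a_{c,x}$ for each arc $x\to y$ of $D$.
5. The family $\mathcal B_k$ consists of the $t$-element sets
$$B_{c,x}=\{a_{c,x}\}\cup\{a_{c,y} : x\to y\text{ is an arc of }D\}.$$

All atoms are derivable, and the bounds on width and set size hold.

*Property (i).* We can derive $c(x)$ with $m-1$ rules, then $B_{c,x}$ with one entry rule and $t-1$ arc rules. This totals $k-1$ rules. Conversely, a derivation of $B_{c,x}$ contains at least $t$ new rules. Its first new rule is an entry rule, which must be preceded by at least $m-1$ old rules.

*Property (ii).* Let $\lambda$ be a level mapping.

1. Apply the induction hypothesis to the restriction of $\lambda$ to each copy. This gives a choice $c$ such that, for every $x$, each $\lambda$-normal derivation of $c(x)$ in $\Gamma^x$ has at least $F_b(m)-1$ rules.
2. Choose a vertex $z$ that maximizes $\lambda(a_{c,z})$. No rule $a_{c,y}\leftarrow a_{c,z}$ is $\lambda$-normal.
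3. If $B_{c,z}$ has no $\lambda$-normal derivation, we are done. Otherwise let $p$ be a shortest one, so $p$ derives no atom twice. Let $U$ be the set of vertices $x$ such that $p$ derives $a_{c,x}$. We show that $|p|\ge M$.
4. Case 1 of 2: $|U|\ge M$. Then $|p|\ge|U|\ge M$.
5. Case 2 of 2: $|U|<M$.
   - The subgraph of $D$ induced by $U$ has no undirected cycle. So it has at most $|U|-1$ arcs.
   - It contains the $t-1$ arcs leaving $z$, and $p$ uses none of their rules for the choice $c$. So at most $|U|-t$ of the atoms $a_{c,x}$ are derived in $p$ by arc rules.
   - Hence $p$ uses the entry rule of $a_{c,x}$ for at least $t$ vertices $x$.
   - Atoms of $\Gamma^x$ are heads only of rules in $\Gamma^x$. So for each such $x$, the rules of $p$ from $\Gamma^x$ form a $\lambda$-normal derivation of $c(x)$. With the entry rule, they number at least $F_b(m)$.
   - The copies are disjoint, so $|p|\ge tF_b(m)=M$.

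Thus $\nu_\lambda(B_{c,z})\ge M=F_b(k)-1$. ∎

Combining the upper bounds with this construction gives the main result.

**Theorem 3.4.3 (Worst-Case Optimality of the Ranking Function).** Let $k\ge1$ and $1\le b\le\infty$. Let $(\Pi,S)$ range over the head-cycle-free programs of width at most $b$ and their answer sets containing a literal of rank $k$. Then
$$\max_{\Pi,\,S}\ \ \min_{\lambda:S\to\mathbb Z^+}\ \ \max_{l\in S,\ \rho(l)=k}\ \nu_\lambda(l)\;=\;F_b(k).$$
The single choice $\lambda=\rho$ meets the upper bound for all $k$ at once. The lower bound holds already for definite programs of width at most $\min(b,3)$.

*Proof.* Taking $\lambda=\rho$ gives the upper bound, by Theorem 3.2.6.

For the lower bound, take $\Gamma_k$ and $\mathcal B_k$ from Lemma 3.4.2. For each $B\in\mathcal B_k$, add a new atom $g_B$ with the single rule $g_B\leftarrow B$. The resulting program is definite, hence head-cycle-free, and has width at most $\min(b,3)$. By (i), every $g_B$ has rank $k$. By (ii), for every level mapping $\lambda$, some $B$ satisfies
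$$\nu_\lambda(g_B)\ge\nu_\lambda(B)+1\ge F_b(k).\qquad∎$$

## 4 Conclusion

In a head-cycle-free program, requiring normality can lengthen a proof from $k$ rules to $F_3(k)=\Theta(3^{k/3})$ rules, and never to more. On acyclic programs, the loss can be avoided by a topological numbering. Once cycles are allowed, the same worst case arises however the literals are ordered. In particular, no algorithm can replace the base $3^{1/3}(1+\delta)$ of Theorem 3.3.3 by a base below $3^{1/3}$.

The programs of Lemma 3.4.2 are very large, and Theorem 3.4.3 makes no claim about programs of bounded size. We also leave open whether a level mapping with the exact guarantee $F_3(k)$ can be computed in polynomial time. The hardness of computing ranks does not rule this out, since such a mapping need not equal $\rho$.
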